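\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\slope}{|\nabla_{\!\M}f|}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{Linear convergence of a gradient-type algorithm\\
for an arbitrary family of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbarosie, Lopes and Toader proved that a steepest descent step combined with a Newton correction converges linearly near a regular, non-degenerate minimizer of an equality constrained problem. Their theorem is extended here to non-convex problems having, in addition, an arbitrary (possibly infinite) family of inequality constraints. Only Lipschitz gradients, the Mangasarian--Fromovitz condition and a Polyak--\L ojasiewicz inequality are assumed. Thus a continuum of constraints may be active, strict complementarity may fail, and neither the multipliers nor the minimizer need be unique. The algorithm stores a bounded number of constraints and finds new ones by searching for a violated constraint at a test point. In dimension $n$ it reaches accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ steps and $O(n\log(1/\varepsilon))$ searches; the order of the last bound is optimal. The active set rule proposed without proof by the same authors is also analysed. It can cycle on a non-degenerate linear program for every step length, even when started at the solution, but it converges linearly from a suitable initial active set.
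\end{abstract}

Keywords: non-linear programming, semi-infinite programming, active set methods, linear convergence, minimax problems

\section{Introduction}

We study a first-order method for minimizing a function under equality constraints and any number of inequality constraints. Our starting point is the main theorem of Barbarosie, Lopes and Toader \cite[subsection 2.2]{BLT}. It gives local linear convergence for equality constraints, assuming $C^2$ data, independent constraint gradients and a Hessian of the Lagrangian which is positive definite on the tangent space. That paper also proposes an active set rule for inequalities and outlines the treatment of a continuum of them, with no convergence result in either case.

Section~\ref{sec:alg} contains an algorithm for the general problem, which has the same iterates as that of \cite{BLT} when there are no inequalities. Our main result, Theorem~\ref{th:main}, shows that it converges linearly and that each step requires, on average, $O(n)$ searches for a violated constraint. This bound depends neither on the number of constraints nor on the accuracy already reached, and no structure is imposed on the set of active constraints. The closest earlier results are discussed in Remarks~\ref{rem:step} and~\ref{rem:compare}. In the same section we show that the original active set rule cannot give such a theorem, we find conditions under which it does converge, and we treat minimax problems.

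Section~\ref{sec:aux} explains why this generality is needed for the auxetic materials considered in \cite{BLT}. Section~\ref{sec:concl} lists the limitations of the results.

\section{The minimization algorithm}\label{sec:alg}

The algorithm is described in subsection~\ref{sec:descr} and analysed in subsections~\ref{sec:conv} and~\ref{sec:qg}. Subsection~\ref{sec:signs} concerns the active set rule of \cite{BLT}, and subsection~\ref{sec:minimax} concerns minimax problems and the optimality of our bound. Two known facts on ellipsoids are recalled in Appendix~\ref{sec:john}.

Norms are Euclidean norms or the associated operator norms. We write $Dh$ for a Jacobian matrix, $\nabla h$ for its transpose, and $\varphi^x(u)=\varphi(x)+D\varphi(x)(u-x)$ for the linearization of a function $\varphi$ at $x$.

\subsection{A gradient algorithm for an arbitrary family of constraints}\label{sec:descr}

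Let $\Xi$ be any set and let $h$ take values in $\RR^m$, $m\geqslant0$. The problem is
\[
\min_{x\in\M}f(x),\qquad
\M=\{x\in\RR^n:\ h(x)=0,\ \ g_\xi(x)\leqslant0\ \text{ for all }\xi\in\Xi\}.\tag{$\mathcal P$}
\]
For $\A\subset\Xi$, the true and the linearized violations are the non-negative functions
\[
v(u)=\max\Bigl\{\|h(u)\|,\ \sup_{\xi\in\Xi}g_\xi(u)\Bigr\},\qquad
v_{x,\A}(u)=\max\Bigl\{\|h^x(u)\|,\ \sup_{\xi\in\A}g^x_\xi(u)\Bigr\}.
\]
Fix a step length $\eta>0$ and put $q_x(u)=f^x(u)+\|u-x\|^2/(2\eta)$. For a finite set $\A$, define the \emph{trial point} and the \emph{level} by
\begin{equation}\label{eq:qp}
x^+=\operatorname{argmin}\{q_x(u):\ v_{x,\A}(u)=0\},\qquad \tau=q_x(x^+).
\end{equation}
The optimality conditions of this quadratic program give
\begin{equation}\label{eq:step}
x^+=x-\eta\nabla f(x)-\nabla h(x)\,\nu-\sum_{\xi\in\A}\lambda_\xi\nabla g_\xi(x),
\end{equation}
with $\lambda_\xi\geqslant0$ and $\lambda_\xi\,g_\xi^x(x^+)=0$. For $\A=\varnothing$, the multiplier $\nu$ is determined by the Newton condition $h^x(x^+)=0$, and \eqref{eq:step} is the step of \cite{BLT}.

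The difficulty lies in the choice of $\A$. Given a tolerance $\theta>0$, consider the convex body of approximate solutions of \eqref{eq:qp},
\begin{equation}\label{eq:K}
K=\{u:\ v_{x,\A}(u)\leqslant\theta,\ \ q_x(u)\leqslant\tau+\theta\}.
\end{equation}
We shall look for violated constraints at the centre of its \emph{John ellipsoid}, the ellipsoid of largest volume contained in $K$.

Few constraints are needed to determine these objects. By Carath\'eodory's theorem, \eqref{eq:step} holds with at most $n$ non-zero $\lambda_\xi$. By Theorem~\ref{th:john}, the maximality of the ellipsoid is certified by at most $n(n+3)/2$ points of $\partial K$. At each of them one of the inequalities defining $K$ is an equality. The point stays on the boundary if that inequality is retained, because all the inequalities are convex and are strict at $x^+$. Hence $\A$ can be reduced to at most $n(n+5)/2$ elements without changing $x^+$, $\tau$ or the ellipsoid.

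\begin{algorithm}\label{alg:main}~\\
INPUT: initial point $x^{(0)}$, step length $\eta$, the bound $M$ of (H1) below.\\
OUTPUT: the sequence $x^{(k)}$.\\
\textbf{Step 1} Set $x=x^{(0)}$, $\A=\varnothing$ and $\theta=\eta^2$.\\
\textbf{Step 2} For $k=0,1,2,\dots$, perform Steps 3--7.\\
\hspace*{1em}\textbf{Step 3} Compute $x^+$, $\tau$ and the John ellipsoid of $K$. Let $y$ be its centre.\\
\hspace*{1em}\textbf{Step 4} Reduce $\A$ to at most $n(n+5)/2$ elements, as described above.\\
\hspace*{1em}\textbf{Step 5} If $g_\xi(y)>\theta+M\|y-x\|^2$ for some $\xi\in\Xi$, add one such $\xi$ to $\A$ and GOTO Step 3.\\
\hspace*{1em}\textbf{Step 6} If $\|x^+-x\|^2\leqslant\theta$, replace $\theta$ by $\theta/2$.\\
\hspace*{1em}\textbf{Step 7} Set $x^{(k+1)}=x^+$ and $x=x^+$, keeping $\A$.
\end{algorithm}

An execution of Step 5 is called a \emph{search}, and a successful search is called an \emph{activation}. The constraint found need not be the most violated one. Gradients of inequality constraints are needed only for $\xi\in\A$.

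\begin{remark}\label{rem:step}
The history of the equality constrained step is told in \cite{GF}, and its local rate is quantified in \cite{BM}. With $\A=\Xi$, \eqref{eq:qp} is the step of Pshenichnyi's linearization method \cite{Psh}. Versions which use only active or violated constraints are analysed in \cite{FAD}, in continuous time, and in \cite{MJ}, where the discrete linear rate is obtained for convex problems. Adding and removing constraints is the principle of exchange methods \cite{HK}. Testing at the centre of an inscribed ball or ellipsoid comes from convex programming \cite{EM,TKE}.
\end{remark}

\subsection{Convergence results}\label{sec:conv}

Let $x^\ast\in\M$, $f^\ast=f(x^\ast)$ and $U=\bar B_R(x^\ast)$. For $x\in\M$ define the slope
\[
\slope(x)=\limsup_{u\to x,\ u\in\M}\frac{\max\{f(x)-f(u),0\}}{\|u-x\|},
\]
with value $0$ at isolated points. For regular equality constraints this is the norm of the tangential gradient. Our hypotheses involve constants $M\geqslant1\geqslant\sigma>0$ and $\kappa>0$.

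\begin{itemize}
\item[(H1)] On $U$, the derivatives of $f$, $h$ and all the $g_\xi$ exist, are bounded by $M$ and are $M$-Lipschitz.
\item[(H2)] $\|\nabla h(x^\ast)\nu\|\geqslant\sigma\|\nu\|$ for all $\nu$, and there is $w$ with $\|w\|\leqslant1$, $Dh(x^\ast)w=0$ and $g_\xi(x^\ast)+\dual{\nabla g_\xi(x^\ast)}{w}\leqslant-\sigma$ for all $\xi$.
\item[(H3)] $0\leqslant f(x)-f^\ast\leqslant\kappa\,\slope(x)^2$ for all $x\in\M\cap U$.
\end{itemize}

If $\Xi$ is compact and the data are continuous in $\xi$, (H2) is the Mangasarian--Fromovitz condition. Hypothesis (H3) is the Polyak--\L ojasiewicz inequality at a local minimizer. We show in subsection~\ref{sec:qg} that the assumptions of \cite{BLT} imply all three.

\begin{theorem}\label{th:main}
Assume (H1)--(H3). There are positive constants $r,\eta_0,c,C$, depending only on $M,R,\sigma,\kappa$, with the following property. For every $0<\eta\leqslant\eta_0$, every $x^{(0)}\in\bar B_r(x^\ast)$ and all choices in Steps 4 and 5, Algorithm~\ref{alg:main} is well defined, and:
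\begin{itemize}
\item[(i)] the iterates converge to a point $\bar x\in\M$ with $f(\bar x)=f^\ast$, and
\[
\|x^{(k)}-\bar x\|\leqslant Ce^{-c\eta k};
\]
\item[(ii)] the first $k$ iterations perform at most $C_\eta\,nk$ searches, where $C_\eta$ depends only on $M,R,\sigma,\kappa$ and $\eta$.
\end{itemize}
For fixed $\eta$, accuracy $\varepsilon$ is therefore reached with $O(\log(1/\varepsilon))$ iterations and $O(n\log(1/\varepsilon))$ searches, storing at most $n(n+5)/2+1$ inequality constraints.
\end{theorem}

For (i), we show that each step is close to a proximal step for the non-linear problem. For (ii), we follow the volume of the ellipsoid through the whole run. An activation reduces it by a fixed factor, up to a term accounting for the rise of the level. That rise and the change of linearization point cost a factor of at most $C_\eta^n$ per iteration.

In this subsection $c$, $C$ and $C_\eta$ denote constants with the dependence stated in the theorem; their values may change from line to line. We repeatedly use the bound $\|\varphi(u)-\varphi^x(u)\|\leqslant\frac M2\|u-x\|^2$, valid on $U$ for $\varphi=f,h,g_\xi$. In the three lemmas below,
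\[
\|x-x^\ast\|\leqslant\rho,\qquad\eta\leqslant\rho,\qquad\theta\leqslant\eta^2,
\]
where $\rho\leqslant1$ is sufficiently small in terms of $M,R,\sigma$. We write
\[
a=\dist(x,\M\cap U),\qquad\beta=\eta+a\leqslant2\rho,\qquad\delta=x^+-x .
\]
The first lemma is a quantitative form of Robinson's stability argument \cite{Rob}.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(i)] If $\|u-x\|\leqslant1$, there is $\tilde u$ such that $v_{x,\Xi}(\tilde u)=0$ and $\|\tilde u-u\|\leqslant Cv_{x,\Xi}(u)$.
\item[(ii)] If $\|u-x^\ast\|\leqslant c$, then $\dist(u,\M\cap U)\leqslant Cv(u)$.
\item[(iii)] For every finite $\A$, the point $x^+$ exists, $\|\delta\|\leqslant C\beta$, $|\tau-f(x)|\leqslant C_\eta$, and
\begin{equation}\label{eq:basic}
\|u-x^+\|^2\leqslant2\eta\,(q_x(u)-\tau)+C\beta\,v_{x,\A}(u)\qquad\text{for all }u\in\RR^n.
\end{equation}
Moreover $\bar B_{c\eta\theta}(x^+)\subset K\subset\bar B_{\sqrt\theta}(x^+)\subset U$.
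\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho_0=\min\{R,\sigma^2/(16M^2)\}$ and suppose only that $\|x-x^\ast\|\leqslant\rho_0$. Then $Dh(x)$ has a right inverse of norm at most $2/\sigma$, while $\|h^x(x+w)\|\leqslant2M\rho_0$ and $g^x_\xi(x+w)\leqslant-\sigma+2M\rho_0$. Given $b\in\RR^m$ with $\|b\|\leqslant\rho_0$, a correction of length at most $6M\rho_0/\sigma$ turns $x+w$ into a point $u_b$ such that
\begin{equation}\label{eq:ub}
h^x(u_b)=b,\qquad g^x_\xi(u_b)\leqslant-\rho_0\ \text{ for all }\xi,\qquad\|u_b-x\|\leqslant2 .
\end{equation}

(i) If $t=v_{x,\Xi}(u)>0$, take $b=-\rho_0h^x(u)/t$ and $\tilde u=(\rho_0u+tu_b)/(\rho_0+t)$. Then $v_{x,\Xi}(\tilde u)=0$ and $\|\tilde u-u\|\leqslant3t/\rho_0$.

(ii) Let $u_0=u$, and obtain $u_{j+1}$ by applying (i) to $u_j$, with the linearization taken at $u_j$. Then $v(u_{j+1})\leqslant Cv(u_j)^2$. Since $v(u)\leqslant M\|u-x^\ast\|$ is small, the violation is at least halved each time. The total length of the sequence is at most $6v(u)/\rho_0$, so it stays in $\bar B_{\rho_0}(x^\ast)$ and converges to a feasible point.

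(iii) The point $x^+$ is the projection of $z=x-\eta\nabla f(x)$ onto $\{v_{x,\A}=0\}$. By (i) and $v(x)\leqslant Ma$, this set contains a point within $Ca$ of $x$. Hence $\|z-x^+\|\leqslant C\beta$, which gives the bounds on $\delta$ and $\tau$. By \eqref{eq:step},
\[
\Lambda(u):=\dual{\nu}{h^x(u)}+\sum_{\xi\in\A}\lambda_\xi g^x_\xi(u)=\dual{z-x^+}{u-x^+}.
\]
Evaluating at $u_b$, with $b=-\rho_0\nu/\|\nu\|$ (or $b=0$ if $\nu=0$), we get $\|\nu\|+\sum\lambda_\xi\leqslant C\beta$. Now \eqref{eq:basic} follows from
\[
2\eta\,(q_x(u)-\tau)=\|u-z\|^2-\|x^+-z\|^2=\|u-x^+\|^2-2\Lambda(u).
\]
For $u\in K$ it gives $\|u-x^+\|^2\leqslant C\beta\theta\leqslant\theta$. Finally, $v_{x,\A}$ and $q_x$ are $(C/\eta)$-Lipschitz on $\bar B_1(x^+)$, which gives the inner ball.
\end{proof}

Introduce the Moreau envelope
\[
E(x)=\min_{u\in\M\cap U}\psi_x(u),\qquad\psi_x(u)=f(u)+\frac{\|u-x\|^2}{2\eta}.
\]
Let $p$ be any minimizer and put $s=\|p-x\|$. Comparing $p$ with a feasible point nearest to $x$ gives $s^2-a^2\leqslant2\eta M(s+a)$, whence $s\leqslant a+2M\eta$. Thus $p$ is interior to $U$, and its minimality implies $\slope(p)\leqslant s/\eta$. By (H3),
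\begin{equation}\label{eq:PL}
\frac{s^2}{2\eta}\leqslant E(x)-f^\ast\leqslant C\,\frac{s^2}{\eta^2}.
\end{equation}

\begin{lemma}\label{lem:prox}
If $y\in K$ and the search at $y$ finds no constraint, then
\[
v(y)\leqslant C(\theta+\|\delta\|^2)\qquad\text{and}\qquad\|x^+-p\|^2\leqslant C\beta\,(s^2+\theta).
\]
\end{lemma}

\begin{proof}
Put $t=\theta+M\|y-x\|^2$. By Lemma~\ref{lem:reg}(iii), $t\leqslant C(\theta+\|\delta\|^2)\leqslant C\beta^2$. The outcome of the search and $\|h^x(y)\|\leqslant\theta$ give $v(y)\leqslant t$. So there is $\tilde y\in\M\cap U$ with $\|\tilde y-y\|\leqslant Ct$. On the segment $[y,\tilde y]$ the gradient of $\eta\psi_x$ has norm at most $C\beta$. Also $\psi_x(y)\leqslant q_x(y)+\frac M2\|y-x\|^2\leqslant\tau+t$. Therefore
\[
\eta E(x)\leqslant\eta\psi_x(\tilde y)\leqslant\eta\tau+C\beta t .
\]
On the other hand, $q_x(p)\leqslant E(x)+Ms^2/2$ and $v_{x,\A}(p)\leqslant Ms^2/2$. Taking $u=p$ in \eqref{eq:basic}, we obtain
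\[
\|x^+-p\|^2\leqslant C\beta\,(s^2+\theta+\|\delta\|^2).
\]
Since $\|\delta\|^2\leqslant2s^2+2\|x^+-p\|^2$ and $\beta$ is small, the last term can be absorbed.
\end{proof}

Let $\omega(K)$ be the volume of the John ellipsoid of $K$ divided by that of the unit ball. The function $\phi=\max\{v_{x,\A},q_x-\tau\}$ is convex, vanishes at $x^+$, and $K=\{\phi\leqslant\theta\}$. A homothety with centre $x^+$ shows that
\begin{equation}\label{eq:homo}
\omega(\{\phi\leqslant t\theta\})\leqslant t^n\,\omega(K)\qquad\text{for }t\geqslant1 .
\end{equation}

\begin{lemma}\label{lem:act}
Suppose that an activation changes $K$ into $K'$ and $\tau$ into $\tau+\Delta$. Then $\Delta\geqslant0$ and
\[
\omega(K')\leqslant\tfrac89\,e^{2n\Delta/\theta}\,\omega(K).
\]
Consequently the loop formed by Steps 3--5 terminates.
\end{lemma}

\begin{proof}
We take $K$ after Step 4, which changes neither $\tau$ nor the ellipsoid. Adding a constraint cannot lower the minimum in \eqref{eq:qp}, so $\Delta\geqslant0$.

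Suppose $\Delta\geqslant\theta/2$. Since $K'\subset\{\phi\leqslant\theta+\Delta\}$, \eqref{eq:homo} gives $\omega(K')\leqslant e^{n\Delta/\theta}\omega(K)$. This suffices because $e^{-n\Delta/\theta}\leqslant e^{-1/2}<8/9$.

Suppose $\Delta<\theta/2$. Shrink $K'$ towards the new trial point by the factor $1-\Delta/\theta$, obtaining $K''\subset K'$. On $K''$, convexity gives $q_x\leqslant\tau+\Delta+(1-\Delta/\theta)\theta=\tau+\theta$, so $K''\subset K$. The new constraint satisfies $g^x_\xi(y)\geqslant g_\xi(y)-\frac M2\|y-x\|^2>\theta$, so $y\notin K''$. By Theorem~\ref{th:cut},
\[
(1-\Delta/\theta)^n\,\omega(K')=\omega(K'')\leqslant\tfrac89\,\omega(K),
\]
and $(1-\Delta/\theta)^{-1}\leqslant e^{2\Delta/\theta}$.

For fixed $x$ and $\theta$, Lemma~\ref{lem:reg}(iii) bounds the sum of the increments $\Delta$ from above and $\omega(K)$ from below. Only finitely many activations are therefore possible.
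\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A subscript $k$ refers to the values in iteration $k$ just before Step 6. Fix $\rho$ so small that Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:eighth}
\|x^{(k+1)}-p_k\|\leqslant\tfrac18\bigl(s_k+\sqrt{\theta_k}\bigr).
\end{equation}
The left-hand side is at least $\bigl|\|\delta_k\|-s_k\bigr|$. As $(9/7)^2<2$, it follows that
\begin{equation}\label{eq:alt}
s_k^2\leqslant2\theta_k\ \text{ if $\theta$ is halved},\qquad\theta_k\leqslant2s_k^2\ \text{ otherwise}.
\end{equation}
The estimates below hold as long as the iterates lie in $\bar B_\rho(x^\ast)$. We shall see that they never leave this ball.

\emph{Approach to the feasible set.} By \eqref{eq:eighth},
\[
a_{k+1}\leqslant\tfrac18(a_k+3M\eta)\leqslant\tfrac12\max\{a_k,M\eta\}.
\]
Let $k_0$ be the first index with $a_k\leqslant M\eta$; this inequality persists afterwards. For $k<k_0$ we have $a_k\leqslant2^{-k}r$ and $\|\delta_k\|\leqslant Ca_k$. Hence $2^{k_0}\leqslant2/\eta$, and $\|x^{(k)}-x^\ast\|\leqslant Cr$ for $k\leqslant k_0$.

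\emph{Linear convergence.} For $k\geqslant k_0$, Lemma~\ref{lem:prox} gives $\|x^{(k+1)}-p_k\|^2\leqslant C_1\eta(s_k^2+\theta_k)$, with a fixed constant $C_1\geqslant1$. Using $p_k$ as a competitor in the definition of $E(x^{(k+1)})$,
\[
E(x^{(k+1)})\leqslant E(x^{(k)})-\frac{s_k^2}{2\eta}+\frac{C_1}2(s_k^2+\theta_k).
\]
Put $V_k=E(x^{(k)})-f^\ast+2C_1\theta_k>0$, and let $\eta\leqslant1/(10C_1)$. If $\theta$ is halved, the last term of $V_k$ decreases by $C_1\theta_k$. Otherwise $C_1\theta_k\leqslant2C_1s_k^2$, by \eqref{eq:alt}. In both cases
\begin{equation}\label{eq:V}
V_k-V_{k+1}\geqslant\frac{s_k^2}{4\eta}+\frac{C_1}2\theta_k\geqslant c\eta V_k,
\end{equation}
the second inequality being a consequence of \eqref{eq:PL}. Since $\|\delta_k\|^2\leqslant C(s_k^2+\eta\theta_k)$, the two inequalities in \eqref{eq:V} give
\begin{equation}\label{eq:length}
\|\delta_k\|\leqslant C\sqrt{\eta(V_k-V_{k+1})}\leqslant C\,\frac{V_k-V_{k+1}}{\sqrt{V_k}}\leqslant C\bigl(\sqrt{V_k}-\sqrt{V_{k+1}}\bigr).
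\end{equation}
From $s_{k_0}\leqslant3M\eta$ we get $V_{k_0}\leqslant C(r+\eta)$. Thus each new iterate is within $Cr+C\sqrt{r+\eta}$ of $x^\ast$. We choose $r$ and $\eta_0$ so that this is at most $\rho$. By induction, all iterates are defined and lie in $\bar B_\rho(x^\ast)$.

By \eqref{eq:V} and \eqref{eq:length} they converge to some $\bar x$, and
\[
\|x^{(k)}-\bar x\|\leqslant C\sqrt{V_k}\leqslant Ce^{-c\eta(k-k_0)}\qquad(k\geqslant k_0).
\]
As $\eta k_0\leqslant\eta\log_2(2/\eta)\leqslant C$, the estimate in (i) follows for all $k$. Finally $s_k\to0$ and $f(p_k)\to f^\ast$, so $\bar x\in\M$ and $f(\bar x)=f^\ast$.

\emph{The tolerance does not become too small.} We claim that
\begin{equation}\label{eq:tol}
\|\delta_k\|^2\leqslant C_\eta\theta_k\qquad\text{for all }k.
\end{equation}
For $k\leqslant k_0$ we have $\theta_k\geqslant\eta^3/2$, which gives \eqref{eq:tol} and also $V_{k_0}\leqslant C_\eta\theta_{k_0}$. If $\theta$ is halved in iteration $k\geqslant k_0$, then \eqref{eq:PL} and \eqref{eq:alt} give $V_{k+1}\leqslant V_k\leqslant C\eta^{-2}\theta_{k+1}$. Otherwise the quotient $V/\theta$ decreases. So $V_k\leqslant C_\eta\theta_k$ for all $k\geqslant k_0$, and \eqref{eq:length} proves the claim.

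\emph{Change of linearization point.} Let $x,\A,\theta,\tau,K,y$ be the values in some iteration just before Step 6, and put $x'=x^+$. For $\varphi=f,h,g_\xi$ and every $u$,
\[
\|\varphi^{x'}(u)-\varphi^x(u)\|\leqslant\tfrac M2\|\delta\|^2+M\|\delta\|\,\|u-x'\|.
\]
Also $\|u-x\|^2-\|u-x'\|^2=\|\delta\|^2+2\dual{\delta}{u-x'}$. By \eqref{eq:tol},
\begin{equation}\label{eq:change}
|q_{x'}(u)-q_x(u)|+|v_{x',\A}(u)-v_{x,\A}(u)|\leqslant C_\eta\bigl(\theta+\sqrt\theta\,\|u-x'\|\bigr).
\end{equation}
Insert this in \eqref{eq:basic} and apply Young's inequality:
\begin{equation}\label{eq:new}
\tfrac12\|u-x'\|^2\leqslant2\eta\,(q_{x'}(u)-\tau)+Cv_{x',\A}(u)+C_\eta\theta .
\end{equation}
Taking for $u$ the first trial point of the next iteration, we see that its first level is at least $\tau-C_\eta\theta$.

For an upper bound on the levels, we use the last test point $y$. It satisfies $\|y-x'\|^2\leqslant\theta$ and, by Lemma~\ref{lem:prox} and \eqref{eq:tol}, $v(y)\leqslant C_\eta\theta$. Hence $v_{x',\Xi}(y)\leqslant C_\eta\theta$, while \eqref{eq:change} gives $q_{x'}(y)\leqslant\tau+C_\eta\theta$. Lemma~\ref{lem:reg}(i) provides $\tilde y$ within $C_\eta\theta$ of $y$ which satisfies \emph{all} the constraints linearized at $x'$. Every level of the next iteration is thus at most $q_{x'}(\tilde y)\leqslant\tau+C_\eta\theta$. Since the new tolerance $\theta'$ is at least $\theta/2$, the increments in that iteration satisfy
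\begin{equation}\label{eq:sum}
\sum\Delta\leqslant C_\eta\theta'.
\end{equation}
The same bound holds in iteration $0$, by Lemma~\ref{lem:reg}(iii), because $\theta_0=\eta^2$.

Now let $K'$ be the first body of the next iteration and let $u\in K'$. Then $v_{x',\A}(u)\leqslant\theta$ and $q_{x'}(u)\leqslant\tau+C_\eta\theta$, so \eqref{eq:new} gives $\|u-x'\|^2\leqslant C_\eta\theta$. By \eqref{eq:change}, $\phi(u)\leqslant C_\eta\theta$, where $\phi$ is the function defining $K$. From \eqref{eq:homo} we conclude that
\begin{equation}\label{eq:infl}
\omega(K')\leqslant C_\eta^{\,n}\,\omega(K).
\end{equation}

\emph{Counting the searches.} Let $N$ be the number of activations in the first $k\geqslant1$ iterations. By Lemma~\ref{lem:reg}(iii), the first body has $\omega\leqslant1$ and the last has $\omega\geqslant(c\eta^32^{-k})^n$. Multiplying the estimates of Lemma~\ref{lem:act} and \eqref{eq:infl}, and using \eqref{eq:sum}, we find
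\[
(c\eta^32^{-k})^n\leqslant(8/9)^N\,e^{C_\eta nk}.
\]
Therefore $N\leqslant C_\eta nk$. The number of searches is $N+k$, which proves (ii).
\end{proof}

\begin{remark}\label{rem:compare}
For finitely many constraints, Anitescu \cite{Ani} proved linear convergence of the linearization method with line search, under the Mangasarian--Fromovitz condition and quadratic growth. The comparison between linearized and proximal steps follows Drusvyatskiy and Lewis \cite{DL}, whose subproblem contains the whole linearized model. Estimate \eqref{eq:length} is the usual \L ojasiewicz argument \cite{AB}.

For infinite families, the fast rates of exchange methods in \cite{FGW,SK} assume isolated, non-degenerate active indices. For non-convex bundle methods, the general rates in \cite{ASSS,GU} count only the successful steps; the rate in \cite{GU} for all oracle calls concerns finitely many smooth pieces. Davis and Jiang \cite{DJ} obtain $O(\log^3(1/\varepsilon))$ calls with no dependence on $n$, assuming quadratic growth and a regular active manifold. Restarting a cutting plane method in each step, as is done for weakly convex functions in \cite{DDLPY}, costs a logarithmic factor per step. Here that would lead to $n\log^2(1/\varepsilon)$ searches, which is not a linear rate.

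Warm starts are known to remove such factors for other inner solvers \cite{LMH}. The new ingredients here are \eqref{eq:tol}, \eqref{eq:sum} and \eqref{eq:infl}, which carry one volume estimate across successive linearizations of a non-convex problem. To our knowledge, a linear rate in the total number of searches was not known under (H1)--(H3).
\end{remark}

\begin{remark}\label{rem:light}
Part (i) uses only that $y\in K$ and that the inner loop terminates. It therefore remains true without ellipsoids: take $y=x^+$, and keep in Step 4 at most $n$ constraints which carry the multipliers. An activation then moves the trial point by at least $\theta/M$. By \eqref{eq:basic} it raises the level by at least $\theta^2/(2\eta M^2)$, so the loop terminates. We do not claim (ii) for this variant.
\end{remark}

\subsection{The case of quadratic growth}\label{sec:qg}

The next statement makes (H3) easier to check. Its two cases are essentially known (compare \cite{Ani} and \cite{DI}, respectively); we prove them in the form needed here.

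\begin{proposition}\label{prop:qg}
Assume (H1), (H2) and $f(x)\geqslant f^\ast+\gamma\|x-x^\ast\|^2$ on $\M\cap U$, with $\gamma>0$. Suppose that either
\begin{itemize}
\item[(a)] $\Xi$ is finite and the data are of class $C^2$, or
\item[(b)] $\Xi$ is a compact box and the data are real analytic in $(x,\xi)$ near $U\times\Xi$.
\end{itemize}
Then (H3) holds for a smaller $R$, and Theorem~\ref{th:main} applies with $\bar x=x^\ast$.
\end{proposition}

\begin{proof}
Otherwise there are feasible points $x_j=x^\ast+e_j\to x^\ast$ with $F_j=f(x_j)-f^\ast>0$ and $\slope(x_j)^2=o(F_j)$.

(a) Passing to a subsequence, we may suppose that the same inequalities are active at every $x_j$. Collect them, together with $h$, in a map $G$. By Lemma~\ref{lem:reg}(ii), every direction in the linearized feasible cone at $x_j$ is tangent to $\M$. So the projection of $-\nabla f(x_j)$ onto this cone has norm at most $\slope(x_j)$. By polarity, there are multipliers $\mu_j$, non-negative for the inequalities, such that $L_j=f+\dual{\mu_j}{G}$ satisfies $\|\nabla L_j(x_j)\|\leqslant\slope(x_j)$. Testing with \eqref{eq:ub}, as in Lemma~\ref{lem:reg}(iii), shows that they are bounded. We may thus assume $\mu_j\to\mu$, and then $\nabla f(x^\ast)+\nabla G(x^\ast)\mu=0$.

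As $G(x_j)=G(x^\ast)=0$, we have $DG(x^\ast)e_j=O(\|e_j\|^2)$. Hence
\[
\dual{\nabla L_j(x^\ast)}{e_j}=\dual{\mu_j-\mu}{DG(x^\ast)e_j}=o(\|e_j\|^2).
\]
The trapezoidal rule and $\gamma\|e_j\|^2\leqslant F_j$ now give the contradiction
\[
F_j=L_j(x_j)-L_j(x^\ast)=\tfrac12\dual{\nabla L_j(x_j)+\nabla L_j(x^\ast)}{e_j}+o(\|e_j\|^2)=o(F_j).
\]

(b) Near $x^\ast$, the set $\M$ and the slope are definable in the o-minimal structure of globally subanalytic sets \cite{DM}. Apply the curve selection lemma at $(x^\ast,0)$ to the set of pairs $(x,\alpha)$ with $x\in\M$ near $x^\ast$ and $\slope(x)^2<\alpha(f(x)-f^\ast)$. We obtain a feasible analytic arc $x(t)$ starting at $x^\ast$, along which $F(t)=f(x(t))-f^\ast>0$ for $t>0$ and $\slope(x(t))^2=o(F(t))$. Since $F'(t)\leqslant\slope(x(t))\,\|x'(t)\|$, we get $(\sqrt F)'\leqslant o(1)\|x'\|$. The length of an analytic arc is asymptotic to its chord, so $\sqrt{F(t)}=o(\|x(t)-x^\ast\|)$. This contradicts quadratic growth.
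\end{proof}

The hypotheses of the theorem in \cite{BLT} give (H1), (H2) with $w=0$, and quadratic growth. That theorem is therefore contained in case (a), with $\Xi=\varnothing$.

\subsection{The original activation and deactivation rule}\label{sec:signs}

For finite $\Xi$, the rule of \cite[subsection 2.3]{BLT} tests the constraints at the current iterate and solves only linear systems. It is still described as a heuristic in \cite{GF}. One iteration is the following; in \cite{BLT} the run begins with $\A=\varnothing$.

\begin{algorithm}\label{alg:old}~\\
INPUT: a point $x$, a set $\A$, step length $\eta$.\\
OUTPUT: the next point and the next set.\\
\textbf{Step 1} Add to $\A$ every $\xi$ with $g_\xi(x)>0$.\\
\textbf{Step 2} Find $x^+$ of the form \eqref{eq:step}, with multipliers of any sign, such that $h^x(x^+)=0$ and $g_\xi^x(x^+)=0$ for $\xi\in\A$.\\
\textbf{Step 3} If some $\lambda_\xi<0$, remove from $\A$ the index of the smallest $\lambda_\xi$ and GOTO Step 2.\\
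\textbf{Step 4} Return $x^+$ and $\A$.
\end{algorithm}

No analogue of Theorem~\ref{th:main} holds for this rule.

\begin{theorem}\label{th:cycle}
There are $c>0$ and a linear program in $\RR^7$, with seven independent inequality constraints, a unique solution $x^\ast$ and positive multipliers, having the following property. For every $\eta>0$ and every feasible $x^{(0)}\in\bar B_{c\eta}(x^\ast)$, including $x^\ast$ itself, the iterates of Algorithm~\ref{alg:old} started with $\A=\varnothing$ do not converge.
\end{theorem}

\begin{proof}
Given a symmetric positive definite matrix $Q$ and a positive vector $l$, take $g(x)=Q^{-1/2}x$ and $f(x)=-\dual{l}{g(x)}$. The unique solution is $x^\ast=0$, with multiplier $l$. In the variables $u=g(x)/\eta$ and $\mu=\lambda/\eta$, Step 2 is the uniquely solvable system
\begin{equation}\label{eq:lp}
\mu=l+Qu-Qu^+,\qquad u^+_i=0\ \ (i\in\A),\qquad\mu_i=0\ \ (i\notin\A).
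\end{equation}
Let the leading $6\times6$ block of $Q$ and the first six entries of $l$ be
\[
\begin{pmatrix}
12&9&5&5&9&44\\9&12&9&5&5&54\\5&9&12&9&5&30\\5&5&9&12&9&26\\9&5&5&9&12&26\\44&54&30&26&26&T
\end{pmatrix},\qquad
\begin{pmatrix}21\\21\\21\\21\\21\\(T-54)/2\end{pmatrix}.
\]
Put $\bar u=(1,-1,1,1,1,-1,1)$. For $i\leqslant6$, define $Q_{i7}=Q_{7i}$ by $(Q\bar u)_i=l_i$. Set $Q_{77}=T'$ and $l_7=(Q\bar u)_7$. The circulant $5\times5$ block has the positive eigenvalues $40$ and $5\pm2\sqrt5$. Taking first $T$ and then $T'$ large makes $Q$ positive definite and $l$ positive.

Start from $u=0$. The table lists the successive solutions of \eqref{eq:lp}, which are checked by substitution; the $\mathbf e_i$ are the coordinate vectors.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{iteration}&\text{indices not in }\A&u^+&(\mu_1,\dots,\mu_5)\\\hline
0&\text{all}&\bar u&(0,0,0,0,0)\\\hline
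1&2,6&\mathbf e_6-\mathbf e_2&(7,0,21,21,21)\\\hline
2&2&\frac{21}4\mathbf e_2&\frac14(35,0,-21,63,63)\\
 &2,3&6\mathbf e_2-\mathbf e_3&(7,0,0,21,17)\\\hline
3&3&\frac{21}4\mathbf e_3&\frac14(175,147,0,-21,79)\\
 &3,4&6\mathbf e_3-\mathbf e_4&(45,35,0,0,25)
\end{array}
\]
The state after iteration 3 is obtained from the state after iteration 2 by a cyclic shift of the indices $1,\dots,5$. In the table and in all shifts of iteration 3, we have $\mu_6\geqslant l_6-O(1)$ when $6\in\A$, and $\mu_7\geqslant l_7-O(T)$ when $7\in\A$. For $T$ and then $T'$ large, these two constraints are never removed. By the circulant symmetry, the iterates run forever through five distinct points.

A feasible starting point activates nothing in iteration 0. All later decisions above rest on finitely many strict inequalities. For fixed $\A$, the map $x\mapsto x^+$ is a translation followed by an orthogonal projection, so it does not increase distances. Hence, for small $c$, every feasible start in $\bar B_{c\eta}(0)$ produces the same decisions and stays within $c\eta$ of the orbit just described.
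\end{proof}

Along the cycle, exactly one constraint is violated and exactly one multiplier becomes negative in each iteration. Thus neither of the warning signals suggested in \cite[subsection 2.5]{BLT} occurs. Circulant matrices were used in \cite{BG} to produce cycles of a different method, for linear complementarity problems.

With a suitable initial set, the rule does converge. Strict complementarity is not needed, and the Hessian has to be positive only on the critical cone.

\begin{theorem}\label{th:warm}
Let $\Xi$ be finite and the data of class $C^2$. Let $x^\ast$ satisfy the KKT conditions with multipliers $\nu^\ast,\lambda^\ast$, and put $J=\{\xi:g_\xi(x^\ast)=0\}$ and $J_+=\{\xi:\lambda^\ast_\xi>0\}$. Suppose that the gradients at $x^\ast$ of the components of $h$ and of the $g_\xi$, $\xi\in J$, are independent. Suppose that the Hessian $H^\ast$ of the Lagrangian satisfies $\dual{H^\ast e}{e}>0$ for all $e\neq0$ such that
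\[
Dh(x^\ast)e=0,\qquad Dg_\xi(x^\ast)e=0\ \ (\xi\in J_+),\qquad Dg_\xi(x^\ast)e\leqslant0\ \ (\xi\in J).
\]
Then there are $c,\eta_0>0$ such that, if $0<\eta\leqslant\eta_0$, $x^{(0)}\in\bar B_{c\eta}(x^\ast)$ and initially $J_+\subset\A\subset J$, the iterates of Algorithm~\ref{alg:old} satisfy
\[
\|x^{(k)}-x^\ast\|\leqslant2(1-c\eta)^{k-1}\|x^{(0)}-x^\ast\|,\qquad k\geqslant1 .
\]
\end{theorem}

\begin{proof}
Here constants may depend on the problem, but not on $\eta$. We regard the components of $h$ as further constraints $g_i$, indexed in $J_+$ and never removed. Write $a_i=\nabla g_i(x^\ast)$ and $e=x-x^\ast$. For $J_+\subset A\subset J$, let $\Pi_Ae=\sum_{i\in A}\alpha^A_ia_i$ be the orthogonal projection of $e$ onto the span of the $a_i$, $i\in A$.

Suppose $\|e\|\leqslant t\leqslant\chi\eta$, where $\chi\leqslant1$ is a small constant and $\eta\leqslant1$. The Lagrangian $L$ satisfies $\nabla L(x)=H^\ast e+o(\|e\|)$. With the set $A$, Step 2 gives
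\[
\lambda-\eta\lambda^\ast=[Dg_A(x)\nabla g_A(x)]^{-1}\bigl(g_A(x)-\eta\,Dg_A(x)\nabla L(x)\bigr).
\]
Since $g_i(x)=\dual{a_i}{e}+O(t^2)$, it follows that
\begin{equation}\label{eq:exp}
\begin{gathered}
|\lambda_i-\eta\lambda_i^\ast-\alpha_i^A|\leqslant C\eta t,\\
\|x^+-x^\ast-(I-\Pi_A)(e-\eta H^\ast e)\|\leqslant o(1)\,\eta t,
\end{gathered}
\end{equation}
where $o(1)\to0$ as $\chi\to0$, uniformly in $\eta$. For small $\chi$, no index of $J_+$ is removed and no index outside $J$ is added. For small $\chi$ and $\eta$ we also have $\|x^+-x^\ast\|\leqslant2t$ and
\begin{equation}\label{eq:res}
|g_i(x^+)|\leqslant Ct^2\leqslant\eta t/2\qquad(i\in A).
\end{equation}

Assume in addition that $g_i(x)\geqslant-\eta t$ for all $i\in\A$. This remains true for the set $W$ produced by Step 1. Suppose Step 3 passes from $A$ to $A'=A\setminus\{j\}$. Then $\alpha_j^A\leqslant C\eta t$ by \eqref{eq:exp}, and $\dual{a_j}{e}\geqslant-C\eta t$. Both numbers have modulus at most $C\|\Pi_Ae\|$. Whatever their signs, their product is at most $C\eta t\|\Pi_Ae\|$. Hence
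\[
\|\Pi_Ae\|^2=\sum_{i\in A}\alpha_i^A\dual{a_i}{e}\leqslant C\|\Pi_Ae\|\bigl(\|\Pi_{A'}e\|+\eta t\bigr).
\]
There are at most $|J|$ removals, so the final set, denoted from now on by $A$, satisfies $\|\Pi_We\|\leqslant C(\|\Pi_Ae\|+\eta t)$. For $i\in J\setminus W$ we have $g_i(x)\leqslant0$, so $\dual{a_i}{e}\leqslant Ct^2$. Consequently
\[
N(e):=\sum_{i\in J_+}\dual{a_i}{e}^2+\sum_{i\in J\setminus J_+}\max\{\dual{a_i}{e},0\}^2\leqslant C\bigl(\|\Pi_Ae\|^2+\eta^2t^2\bigr).
\]
The zero set of $N$ is the cone in the statement. Compactness of the unit sphere (the Finsler--Debreu argument) gives $\gamma>0$ and $C$ with $\dual{H^\ast e}{e}+CN(e)\geqslant\gamma\|e\|^2$ for all $e$. For small $\eta$ we obtain
\begin{align*}
\|(I-\Pi_A)(e-\eta H^\ast e)\|^2
&\leqslant\|e\|^2-2\eta\dual{H^\ast e}{e}-\tfrac12\|\Pi_Ae\|^2+C\eta^2t^2\\
&\leqslant(1-2\gamma\eta)t^2+(C\eta-\tfrac12)\|\Pi_Ae\|^2+C\eta^2t^2\\
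&\leqslant(1-\gamma\eta)t^2 .
\end{align*}
By \eqref{eq:exp} and \eqref{eq:res}, for small $\chi$ both assumptions hold at the next iterate with $(1-\gamma\eta/4)t$ in place of $t$. By \eqref{eq:res} and the bound preceding it, they hold at $x^{(1)}$ with $t=2\|x^{(0)}-x^\ast\|$. Induction proves the theorem with $c=\min\{\chi/2,\gamma/4\}$.
\end{proof}

\begin{remark}
The order $\eta$ of the radius is sharp. In the example of Theorem~\ref{th:cycle}, take a strictly feasible $x'\in\bar B_{c\eta}(0)$ and start at $x'+\eta\nabla f$ with all constraints in $\A$. For any non-empty $\A$, \eqref{eq:lp} gives $\dual{\mu}{g(x')}=\eta\dual{\mu}{Q^{-1}\mu}>0$, so some multiplier is negative. All constraints are therefore removed, the next iterate is $x'$, and Theorem~\ref{th:cycle} applies.
\end{remark}

\subsection{Extension to minimax problems}\label{sec:minimax}

As in \cite{BLT}, we minimize $F=\sup_{\xi}f_\xi$ by minimizing an additional variable $z$ under the constraints $f_\xi(x)-z\leqslant0$. Let $|\nabla F|$ denote the slope of $F$ on the whole space.

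\begin{corollary}\label{cor:minimax}
Suppose that the $f_\xi$ satisfy the bounds in (H1), and that near $x^\ast$ the function $F$ is finite and $0\leqslant F-F(x^\ast)\leqslant\kappa|\nabla F|^2$. Start Algorithm~\ref{alg:main} at $(x^{(0)},F(x^{(0)}))$, with $x^{(0)}$ near $x^\ast$ and $\eta$ small. Then it comes within $\varepsilon$ of a local minimizer after $O(n\log(1/\varepsilon))$ searches.
\end{corollary}

\begin{proof}
Hypothesis (H1) holds with $M+1$, and (H2) with $w=(0,1)$ and $\sigma=1$. The slope of $z$ on the feasible set is $1$ where $z>F(x)$, and at least $|\nabla F|(x)/\sqrt{1+M^2}$ where $z=F(x)$. This gives (H3).
\end{proof}

The corollary covers every Lipschitz weakly convex function satisfying this slope inequality. Indeed, if $F+\frac\ell2\|\cdot\|^2$ is convex, then $F$ is locally the supremum of the quadratics
\[
f_\xi(x)=F(\xi)+\dual{F'(\xi)}{x-\xi}-\tfrac\ell2\|x-\xi\|^2,
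\]
where $F'(\xi)$ is a subgradient and $\xi$ ranges over a ball. The supremum is attained at $\xi=x$. A search thus costs one evaluation of $F$ and $F'$, and the stored constraints require no further evaluations. The \emph{total} number of evaluations is $O(n\log(1/\varepsilon))$, with no smallness condition on $\ell\kappa$.

\begin{remark}\label{rem:lower}
The order $n\log(1/\varepsilon)$ is optimal among deterministic methods which discover the constraints through searches. We use the lower bound of Nemirovski and Yudin \cite{NY}. It says that finding an $\alpha$-minimizer of a convex $1$-Lipschitz function $\Psi$ on $\RR^{d}$, with a minimizer in the unit ball, takes in the worst case at least $c\,d\log(1/\alpha)$ evaluations of $\Psi$ and a subgradient. Here $c$ is absolute and $\alpha$ is small enough in terms of $d$.

Normalize $\Psi(0)=0$, put $\Phi(u)=\alpha\Psi(u/\alpha)$ and $n=d+1$. Minimize $f(u,z)=z+\frac12\|u\|^2$ subject to $z$ lying above all supporting affine functions of $\Phi$. One evaluation of $\Psi$ and a subgradient answers a search. The solution $x^\ast=(u^\ast,z^\ast)$ satisfies $\Phi(u^\ast)+\frac12\|u^\ast\|^2\leqslant\min\Phi+\alpha^2/2$. So it lies within $2\alpha$ of the origin, and an approximation of it to accuracy $\varepsilon=\alpha^2/2$ yields an $\alpha$-minimizer of $\Psi$.

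These problems satisfy (H1) and (H2) with $R=1$ and absolute constants. At feasible points, $f-f^\ast\geqslant z-\Phi(u)+\frac12\|u-u^\ast\|^2$, which gives quadratic growth on $\M\cap U$ with an absolute constant. Convexity gives $f(x)-f^\ast\leqslant\slope(x)\|x-x^\ast\|$, so (H3) also holds with an absolute constant.
\end{remark}

\section{Application to the optimization of auxetic materials}\label{sec:aux}

In \cite[Section 3]{BLT}, the largest Poisson ratio of a plane composite over $10$ or $18$ directions is minimized. Let $x\in\RR^n$ be the design parameters and $\mathbf D(x)$ the homogenized compliance tensor. With $\mathbf s_\xi=(\cos\xi,\sin\xi)\otimes(\cos\xi,\sin\xi)$, the Poisson ratio in the direction of angle $\xi$ is
\[
f_\xi(x)=-\frac{\dual{\mathbf D(x)\mathbf s_\xi}{\mathbf s_{\xi+\pi/2}}}{\dual{\mathbf D(x)\mathbf s_\xi}{\mathbf s_\xi}}.
\]
These functions depend on $x$ through the six coefficients of $\mathbf D$ and are invariant under scaling of $\mathbf D$. Hence the gradients of the constraints $f_\xi(x)-z\leqslant0$ span a space of dimension at most six. Linear independence fails as soon as seven directions attain the maximum. At an isotropic tensor every angle attains it, so the active indices of the continuous problem are not isolated. Such degeneracy is unavoidable when equal ratios in all directions are sought.

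Corollary~\ref{cor:minimax} is not affected by it. If $\mathbf D$ has a Lipschitz derivative and is positive definite at $x^\ast$, the bounds in (H1) hold locally for the whole family $\Xi=[0,\pi]$. The algorithm then converges linearly near every local minimizer at which the slope inequality holds, with no discretization of the angle. If $\mathbf D$ is analytic, quadratic growth suffices, by Proposition~\ref{prop:qg}(b). We do not assert that the particular designs computed in \cite{BLT} satisfy these growth conditions.

\section{Conclusions and future development}\label{sec:concl}

The linear convergence theorem of \cite{BLT} extends to arbitrary families of constraints, under weaker smoothness, regularity and growth assumptions. The algorithm stores a bounded number of constraints and performs a number of searches of optimal order. The original active set rule can cycle, and it converges linearly under the conditions of Theorem~\ref{th:warm}.

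The results are local, and Algorithm~\ref{alg:main} needs a small step length and an upper bound $M$. We count searches, but not the work inside a search or the convex programming needed for the ellipsoid. The dependence of $C_\eta$ on $\eta$ has not been optimized, and no numerical tests are reported. For large design problems it would be useful to find cheaper test points, and to replace $n$ by the number of quantities on which the constraints actually depend.

\appendix

\section{Inscribed ellipsoids}\label{sec:john}

Every convex body in $\RR^n$ contains a unique ellipsoid of largest volume, and this construction commutes with invertible affine maps.

\begin{theorem}[John \cite{John}, Ball \cite{Ball}]\label{th:john}
Let the convex body $K$ contain the unit ball $B$. Then $B$ is the John ellipsoid of $K$ if and only if there are unit vectors $u_j\in\partial K$ and weights $c_j>0$ with $\sum c_ju_j=0$ and $\sum c_ju_ju_j^T=I$. At most $n(n+3)/2$ vectors are needed.
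\end{theorem}

The second result is the basis of the method of inscribed ellipsoids. We include a proof for the reader's convenience.

\begin{theorem}[Tarasov, Khachiyan and Erlikh \cite{TKE}]\label{th:cut}
If a convex body $K'\subset K$ does not contain the centre of the John ellipsoid of $K$, then $\omega(K')\leqslant\frac89\omega(K)$.
\end{theorem}

\begin{proof}
We may assume that the two John ellipsoids are $B$ and $a+AB$, with $A$ symmetric positive definite. Then $\|A^{-1}a\|>1$. Let $\alpha$ be the least eigenvalue of $A$.

Suppose $\alpha\leqslant1/2$. The body $K$ contains the ellipsoid $\frac a2+\frac{I+A}2B$, so
\[
1\geqslant\Bigl(\det\frac{I+A}2\Bigr)^2\geqslant\frac{(1+\alpha)^2}{4\alpha}\det A\geqslant\frac98\det A .
\]

Suppose $\alpha>1/2$. Let $S=S(u)$ be the support function of $K$ and $t=\dual au$. Then $S\geqslant\|u\|$ and $S-t\geqslant\|Au\|$. So $S(S-t)\geqslant\dual{Au}{u}$, and $S\geqslant t/2+\sqrt{\dual{Au}{u}+t^2/4}$. Thus $K$ contains $\frac a2+(A+\frac14aa^T)^{1/2}B$, and
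\[
1\geqslant\Bigl(1+\frac14\dual{A^{-1}a}{a}\Bigr)\det A\geqslant\Bigl(1+\frac\alpha4\Bigr)\det A\geqslant\frac98\det A .\qedhere
\]
\end{proof}

\end{document}
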